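# The Computational Limit of Cone-Constrained Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a polynomial-time algorithm can estimate a principal component that lies in a known convex cone. Deshpande, Montanari and Richard gave evidence that optimal estimation is tractable whenever the cone has an efficient projection, but the known efficient guarantees for general cones assume a starting vector that is already correlated with the signal. We give a projected power method that needs no such vector. For a spike of strength $\lambda$ in any closed convex cone of large statistical dimension $\delta$, it uses $O(\log\delta)$ projections and has squared-sine error $\sqrt\delta/\lambda$, up to a factor arbitrarily close to one. Under the planted clique conjecture, we show that the error $\min\{1,\sqrt\delta/\lambda\}$ cannot be improved in polynomial time at any value of this ratio, even for polyhedral cones whose projection only requires sorting. On the same cones, exhaustive search is strictly more accurate, so convexity does not remove the statistical-computational gap. We also extend the algorithm to the spiked covariance model.

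## I. Introduction

Principal component analysis (PCA) extracts a dominant direction from a noisy matrix. A standard setting for studying it is the spiked Wigner model
$$Y=\lambda xx^T+W, \tag{1}$$
where $x\in\mathbb R^n$ is an unknown unit vector and $W$ is a symmetric Gaussian matrix with off-diagonal variance one. As $n$ grows, the top eigenvector of $Y$ is correlated with $x$ exactly when $\lambda/\sqrt n$ exceeds one. This is known as the BBP transition [1], [2].

Prior knowledge about $x$ can lower this threshold. The best-studied assumption is sparsity, but its full statistical benefit is believed to be out of reach for efficient algorithms [3]. Other natural assumptions, such as nonnegativity and monotonicity, say that $x$ belongs to a convex cone $\mathcal C$. The maximum likelihood estimator is then
$$\arg\max_{u}\ u^TYu\quad\text{s.t.}\quad u\in\mathcal C,\ \|u\|=1. \tag{2}$$
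Its error is controlled by the *statistical dimension* [4]
$$\delta(\mathcal C):=\mathbb E\|P_{\mathcal C}(g)\|^2,\qquad g\sim\mathcal N(0,I_n), \tag{3}$$
where $P_{\mathcal C}$ is the Euclidean projection. The number $\delta=\delta(\mathcal C)$ can be far smaller than $n$.

Problem (2) is NP-hard in the worst case. Nevertheless, Deshpande, Montanari and Richard [5] presented evidence that optimal estimation in (1) is tractable for convex cones with an efficient projection. Their general algorithmic guarantee assumes a warm start, which ordinary PCA does not supply when $\lambda<\sqrt n$. This leaves two questions. Can an efficient algorithm recover $x$ at $\lambda$ of order $\sqrt\delta$, for every convex cone and with no side information? If so, can it be as accurate as the best estimator?

In this paper, we answer the first question positively and, under the planted clique conjecture, the second negatively. In doing so, we find the exact asymptotic error of polynomial-time estimation, in the worst case over cones and signals:
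$$1-\langle\hat x,x\rangle^2=\min\{1,\sqrt\delta/\lambda\}. \tag{4}$$

### A. Related Work

The most relevant literature concerns (i) constrained PCA, (ii) iterative algorithms on Gaussian matrices, and (iii) average-case reductions.

**Constrained PCA**: The projected power method of [5, Theorem 3] is analyzed from a starting vector that has constant correlation with $x$. Yi and Neykov [6] treat general positive semidefinite observations. They also assume a warm start, together with an eigengap of at least $3+2\sqrt2$ times a cone-restricted norm of the noise. They observe that the warm start can be removed by trying every point of a net, which in general takes time exponential in $\delta$.

For the nonnegative orthant, Montanari and Richard [7] locate the transition of (2) at $\lambda=\sqrt{n/2}$. They match (2) with approximate message passing (AMP) started at the all-ones vector, for signals whose empirical distribution converges. Minimax rates for general constraint sets, without efficient algorithms, are given in [8].

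**Iterative algorithms on Gaussian matrices**: AMP removes the effect of reusing a Gaussian matrix through an Onsager correction [9]. Its theory covers non-separable maps for a fixed number of steps [10], and Reeves [11] gives finite-sample bounds that grow exponentially in the number of steps. Random initialization has been analyzed for particular models, including $\mathbb Z_2$ synchronization [12] and phase retrieval [13]. Conditioning on orthogonalized queries, which we also use, is a standard tool [9], [14].

**Average-case reductions**: Planted clique reductions for sparse PCA began with [3]. We borrow the conversion of graphs into Gaussian matrices and the Gaussian splitting step from [15], [16]. We also use the fact that very sparse Gaussian shifts below $\sqrt{2\log n}$ are undetectable [17], and we prove the version that we need.

### B. Contributions

We establish the following results:

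- We give a randomly initialized projected power method that attains (4) on every closed convex cone. It finds a positively correlated estimate whenever $\lambda$ exceeds $\sqrt\delta$ by a fixed factor and $\delta$ is large. It also adapts to the tangent cone at $x$, again with leading constant one, and it extends to the spiked covariance model.
- Under the planted clique conjecture, we prove that (4) cannot be improved at any value of $\lambda/\sqrt\delta$.
- On the cones used in this lower bound, we give an exponential-time estimator whose error is strictly smaller than (4).

Compared with [5], [6], we need no warm start and we obtain the optimal constant. Compared with [7], we allow every convex cone and every signal in it.

### C. Notation

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. For an index set $A$, the vector $u_A$ agrees with $u$ on $A$ and is zero elsewhere. A $\mathrm{GOE}(n)$ matrix has the form $(G+G^T)/\sqrt2$, where $G$ has i.i.d. standard normal entries. For such a matrix $W$ and symmetric $B$, we have $\langle W,B\rangle\sim\mathcal N(0,2\|B\|_F^2)$. The loss between unit vectors is
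$$L(u,x):=1-\langle u,x\rangle^2=\tfrac12\|uu^T-xx^T\|_F^2 .$$
All cones are closed, convex and nonzero. We set $\bar P_{\mathcal K}(z):=P_{\mathcal K}(z)/\|P_{\mathcal K}(z)\|$, with a fixed unit vector of $\mathcal K$ used when the projection vanishes. Constants such as $C_\eta$ depend only on their subscripts and may change between occurrences.

## II. Problem Setup

Our setting and algorithm are as follows.

- We observe (1) with $W\sim\mathrm{GOE}(n)$, an unknown $\lambda>0$, and an unknown unit vector $x\in\mathcal C$. The cone is accessed through $P_{\mathcal C}$.
- The tangent cone $\mathcal T$ at $x$ is the closure of $\{a(v-x):a\ge0,\ v\in\mathcal C\}$. We write $\delta=\delta(\mathcal C)$ and $\Delta=\delta(\mathcal T)$. Since $\mathcal C\subseteq\mathcal T$, we have $\delta\le\Delta$.
- Algorithms may perform real arithmetic and sample Gaussian variables, as is customary for these models [16]. See [15] for a treatment of discretization.
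- We estimate $x$ by Algorithm 1.

> **Algorithm 1: A decoupled projected power method**
>
> **Input:** $Y$, a cone $\mathcal C$, a number $\gamma\in(0,1/4]$, and integers $R,T\ge1$.
>
> **1. Split.** Let $(\pi_1,\pi_2,\pi_3)=(1-2\gamma,\gamma,\gamma)$. Draw independent $Z_1,Z_2,Z_3\sim\mathrm{GOE}(n)$, and set $Y_j=Y+Z_j/\sqrt{\pi_j}-\sum_{l=1}^3\sqrt{\pi_l}Z_l$.
>
> **2. Iterate.** Perform $R$ runs. In each run, draw a fresh $g_0\sim\mathcal N(0,I_n)$ and set $u_1=\bar P_{\mathcal C}(g_0)$. For $t=1,\dots,T$, let $q_t$ be the normalized component of $u_t$ orthogonal to $q_1,\dots,q_{t-1}$, or zero if this component vanishes. With $\Pi_t=\sum_{i\le t}q_iq_i^T$, compute
> $$y_t=(I-\Pi_t)Y_1q_t+\Pi_tY_2q_t,\qquad z_t=\sum_{i\le t}\langle u_t,q_i\rangle y_i,\qquad u_{t+1}=\bar P_{\mathcal C}(z_t).$$
>
> **3. Select.** Among all iterates of all runs, return a vector $\hat x$ that maximizes $u^TY_3u$.

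The vector $z_t$ takes the place of $Yu_t$. Our first lemma, proved in Appendix A, shows that its noise behaves almost like a fresh standard Gaussian vector, even though the data are reused.

**Lemma 1.** *Let $Y=\bar Y+W$, where $\bar Y$ is a fixed symmetric matrix and $W\sim\mathrm{GOE}(n)$. Consider one run in which $u_1$ is a fixed unit vector and each unit vector $u_{t+1}$ is any measurable function of $y_1,\dots,y_t$. Write $z_t=\bar Yu_t+e_t$.*

*(i) For each fixed cone $\mathcal K$, with probability at least $1-2\gamma$,*
$$\max_{t\le T}\|P_{\mathcal K}(e_t)\|\le(1+2\gamma)\sqrt{\delta(\mathcal K)}+3T/\gamma. \tag{5}$$

*(ii) For each fixed unit vector $v$, with probability at least $1-\gamma$,*
$$|\langle v,e_t\rangle|\le\gamma^{-2}(1+\gamma)^{t-1}\quad\text{for all }t\le T. \tag{6}$$

**Remark 1.** For the ordinary projected power method, a uniform bound on $\langle x,Wu\rangle$ over unit $u\in\mathcal C$ has order $\sqrt\delta$, which overwhelms the signal at a random start. Splitting $Y$ into a fresh copy for each step avoids this, but loses a factor $\sqrt T$ in $\lambda$. The closest precedent for our construction is the coupling in [11], where the components along earlier queries are replaced by independent noise for the purpose of analysis. Algorithm 1 performs the replacement itself, using a second copy of the data so that the signal is preserved.

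## III. Specialized Cones and Data Models

The following examples indicate the range of our results. The statistical dimensions in the first two are standard [4].

**Example 1 (Subspaces).** If $\mathcal C$ is a $d$-dimensional subspace, then $\delta=\Delta=d$, and the problem is ordinary PCA in dimension $d$.

**Example 2 (Sign and shape constraints).** The nonnegative orthant has $\delta=n/2$ and $\Delta=(n+\|x\|_0)/2$. The cone of nondecreasing vectors has $\delta=\sum_{i\le n}1/i$. The cone of $d\times d$ positive semidefinite matrices has $\delta=d(d+1)/4$.

**Example 3 (The $\ell_1$ cone).** For $M>0$ and $n=p+1$, let
$$\mathcal L_{p,M}:=\Big\{(u_0,u_1,\dots,u_p):\ \sum_{j=1}^p|u_j|\le Mu_0\Big\}.$$
Projection onto this cone is a soft-thresholding operation whose threshold is found by sorting. For $u\in\mathcal L_{p,M}$ with $\|u\|\le1$ and any vector $g$, we have $\langle g,u\rangle\le|g_0|+M\max_{j\ge1}|g_j|$. For Gaussian $g$, this maximum has mean at most $\sqrt{2\log(2p)}$ and variance at most one. By (11) below,
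$$\sqrt{\delta(\mathcal L_{p,M})}\le\Lambda_{p,M}:=1+M\sqrt{2\log(2p)+1}. \tag{7}$$

**Example 4 (Spiked covariance model).** In place of (1), we may observe $m$ independent samples from $\mathcal N(0,I_n+\beta xx^T)$, where $x\in\mathcal C$ is a unit vector.

## IV. Main Results

We begin with a deterministic lemma about a single projection, proved in Appendix B.

**Lemma 2.** *Let $x\in\mathcal C$ be a unit vector with tangent cone $\mathcal T$. Let $z=\mu x+e$, where $\mu>b\ge|\langle x,e\rangle|$. Then $\alpha:=\langle\bar P_{\mathcal C}(z),x\rangle$ is positive, and*
$$\alpha\|P_{\mathcal C}(e)\|\ge\mu(1-\alpha^2)-b,\qquad \alpha\|P_{\mathcal T}(e)\|\ge(\mu-b)\sqrt{1-\alpha^2}. \tag{8}$$

As in [5], [6], the proof rests on the Moreau decomposition. The second inequality compares the projection with a rescaled signal, as in the one-step bound of [18, Lemma 2]. The useful feature of (8) is that the large noise terms are multiplied by $\alpha$. Hence the bounds remain informative at the correlation $\alpha\approx\delta^{-1/2}$ of a random start.

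Combining the two lemmas gives our algorithmic guarantee, proved in Appendix C.

**Theorem 1.** *For every $\eta\in(0,1)$ and every cone $\mathcal C\subseteq\mathbb R^n$, there are parameters $\gamma$ and $R$ depending only on $\eta$, and $T\le C_\eta\log(2+\delta)$ depending only on $\eta$ and $\delta$, with the following property. For every unit vector $x\in\mathcal C$ and every $\lambda>0$, with probability at least $1-\eta$, Algorithm 1 returns $\hat x$ satisfying*
$$L(\hat x,x)\le\min\left\{\frac{(1+\eta)\sqrt\delta+C_\eta}{\lambda},\ \frac{(1+\eta)\Delta+C_\eta}{\lambda^2}\right\}. \tag{9}$$

For fixed $\eta$, the algorithm uses $O(\log(2+\delta))$ projections and $O(n^2\log(2+n))$ other operations. It does not need to know $\lambda$ or $\Delta$, and (9) does not involve $n$.

For a subspace, the second term gives the BBP error $d/\lambda^2$, which is asymptotically optimal among all estimators [19]. For the orthant, the first term gives recovery above the threshold $\sqrt{n/2}$ of [7], for every nonnegative signal.

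We next show that the first term of (9) is optimal among efficient algorithms. We use the following standard hypothesis.

**Assumption 1 (Planted clique).** *Let $N=s^3$. As $s\to\infty$, every randomized polynomial-time test has vanishing advantage in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $s$ uniformly random vertices.*

For $\theta>0$, let $\rho_\theta$ be the unique solution in $(0,1)$ of
$$\tfrac23\,\theta\,(1-\rho^{3/2})=\sqrt\rho. \tag{10}$$
The two parts of the next theorem are proved in Appendices D and E.

**Theorem 2.** *Fix $\theta>0$ and $0<\eta<\min\{1,1/\theta\}$. There is a sequence of cones $\mathcal C=\mathcal L_{p,M}$ and strengths $\lambda\to\infty$, with $\lambda\ge\theta\sqrt{\delta(\mathcal C)}$, for which the following hold. The infima are over unit vectors $x\in\mathcal C$.*

*(a) Under Assumption 1, every randomized polynomial-time estimator, even one that knows $\lambda$ and $M$, satisfies*
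$$\inf_x\mathbb P_x\big[L(\hat x,x)\le\min\{1,1/\theta\}-\eta\big]\to0.$$

*(b) There is an estimator, based on a search over supports, that satisfies*
$$\inf_x\mathbb P_x\big[L(\hat x,x)\le1-\rho_\theta+\eta\big]\to1.$$

Theorem 1 and part (a) together establish (4). To compare the two parts, note that $\frac23(1-\rho^{3/2})=\int_\rho^1\sqrt t\,dt>\sqrt\rho\,(1-\rho)$. Substituting this into (10) gives
$$1-\rho_\theta<\min\{1,1/\theta\}\quad\text{for every }\theta>0.$$
Taking $\eta$ small, we obtain a statistical-computational gap at every $\theta$. At $\theta=1$, for instance, exhaustive search guarantees a squared correlation of about $0.306$, while the best efficient guarantee can be made arbitrarily close to zero.

Our last result, proved in Appendix F, concerns Example 4.

**Theorem 3.** *Fix $\beta,\phi>0$ with $\beta^2\phi>1$, and let $\rho\in(0,1)$ be the unique solution of $\beta^2\phi(1-\rho)^2=1+\beta\rho$. For every $\eta\in(0,1)$ there is $C=C_{\beta,\phi,\eta}$ such that the following holds whenever $\delta\ge C$ and $m\ge\phi\delta$. In the spiked covariance model, a polynomial-time variant of Algorithm 1 that uses at most $C\log\delta$ projections achieves $\langle\hat x,x\rangle^2\ge\rho-\eta$ with probability at least $1-\eta$.*

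Thus, the classical sample threshold $m=n/\beta^2$ can be replaced by $m=\delta/\beta^2$ for every convex cone.

These results have three limitations. Our bound on the number of runs is $R=\exp(O(\eta^{-6}))$, which is independent of the dimension but far from practical. The splitting step relies on Gaussian noise of known variance. Finally, (4) describes the hardest cones of a given statistical dimension, and particular cones may be easier.

## V. Conclusion

We have shown that PCA over any convex cone with an efficient projection can be carried out from a random start, down to the threshold $\lambda=\sqrt\delta$. Under the planted clique conjecture, the resulting error $\min\{1,\sqrt\delta/\lambda\}$ is the best that polynomial-time algorithms can guarantee in terms of $\delta$. On the cones that witness this, exhaustive search does strictly better.

## Appendix A: Proof of Lemma 1 (Decoupling of the Noise)

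We first record standard facts that are used throughout the appendices. For a cone $\mathcal K$ and $w=P_{\mathcal K}(z)$, the Moreau decomposition gives
$$\langle z-w,v\rangle\le0\ \ \text{for all }v\in\mathcal K,\qquad\langle z-w,w\rangle=0,\qquad\|w\|=\max_{v\in\mathcal K,\ \|v\|\le1}\langle z,v\rangle. \tag{11}$$
In particular, $z\mapsto\|P_{\mathcal K}(z)\|$ is $1$-Lipschitz.

**Lemma 3** (see [20], [21]). *Let $g$ be a standard Gaussian vector, and let $G$ be an $n\times T$ standard Gaussian matrix.*

*(i) If $f$ is $1$-Lipschitz, then $\mathbb P[f(g)>\mathbb Ef(g)+a]\le\exp(-a^2/2)$ for all $a\ge0$.*

*(ii) For any set $U\subset\mathbb R^n$ of unit vectors, $\mathbb E\sup_{u\in U,\|c\|=1}u^TGc\le\mathbb E\sup_{u\in U}\langle g,u\rangle+\sqrt T$. In particular, a $\mathrm{GOE}(d)$ matrix has expected norm $O(\sqrt d)$.*

**The split.** Let $W_j=Y_j-\bar Y$. These matrices are jointly Gaussian. The covariance between $W_j$ and $W_l$ is that of a GOE matrix multiplied by
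$$1+\mathbf 1_{j=l}/\pi_j-1-1+1=\mathbf 1_{j=l}/\pi_j.$$
Hence, with $\sigma_j=\pi_j^{-1/2}$, the matrices $W_j/\sigma_j$ are independent $\mathrm{GOE}(n)$ matrices.

Define $\xi_t=(I-\Pi_t)W_1q_t+\Pi_tW_2q_t$, so that $y_t=\bar Yq_t+\xi_t$. Since $u_t$ lies in the span of $q_1,\dots,q_t$, we have
$$e_t=\sum_{i\le t}c_{t,i}\xi_i,\qquad c_{t,i}=\langle u_t,q_i\rangle,\qquad\sum_{i\le t}c_{t,i}^2=1. \tag{12}$$

**The conditional law of $\xi_t$.** The vectors $q_1,\dots,q_t$ are functions of $\xi_1,\dots,\xi_{t-1}$. Given these, observing $\xi_t$ is equivalent to observing the Frobenius projections of $W_1$ onto $E_t$ and of $W_2$ onto $F_t$, where
$$E_t=\{vq_t^T+q_tv^T:\Pi_tv=0\},\qquad F_t=\{vq_t^T+q_tv^T:\Pi_tv=v\}.$$
For $i<t$, we have $\langle q_i,q_t\rangle=0$, and therefore
$$\langle vq_i^T+q_iv^T,\ v'q_t^T+q_tv'^T\rangle=2\langle v,q_t\rangle\langle v',q_i\rangle.$$
This vanishes if $\Pi_tv'=0$, and it also vanishes if $\Pi_iv=v$. Thus $E_i\perp E_t$ and $F_i\perp F_t$.

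Conditioning an isotropic Gaussian vector on its projection onto a subspace does not change the law of the orthogonal component. We apply this fact inductively to the pair $(W_1/\sigma_1,W_2/\sigma_2)$. It shows that, given the past, $\xi_t$ has the law it would have if $W_1$ and $W_2$ were drawn afresh. A GOE matrix maps a fixed unit vector $q$ to a $\mathcal N(0,I+qq^T)$ vector. So for $q_t\ne0$, the conditional law of $\xi_t$ is $\mathcal N(0,\Sigma_t)$, where
$$\Sigma_t=\sigma_1^2(I-\Pi_t)+\sigma_2^2(\Pi_t+q_tq_t^T),\qquad\sigma_1^2I\preceq\Sigma_t\preceq(2/\gamma)I.$$
If $q_t=0$, then $\xi_t$ always has coefficient zero in (12), and we redefine it as a fresh $\mathcal N(0,\Sigma_t)$ vector. It follows that $g_t:=\Sigma_t^{-1/2}\xi_t$, $t\in[T]$, are i.i.d. standard Gaussian vectors.

**Part (i).** Write $\xi_t=\sigma_1g_t+r_t$, where $r_t=(\Sigma_t^{1/2}-\sigma_1I)g_t$. The matrix in parentheses is determined by the past, has rank at most $t$, and has norm at most $\sqrt{2/\gamma}$. Hence $\mathbb E\sum_t\|r_t\|^2\le2T^2/\gamma$. By Markov's inequality, with probability at least $1-\gamma$,
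$$\Big(\sum_t\|r_t\|^2\Big)^{1/2}\le\sqrt2\,T/\gamma.$$
Let $G=[g_1,\dots,g_T]$. Apply Lemma 3 with $U$ the set of unit vectors of $\mathcal K$, and use (11). With probability at least $1-\gamma$,
$$\sup_{\|c\|=1}\|P_{\mathcal K}(Gc)\|\le\sqrt{\delta(\mathcal K)}+\sqrt T+\sqrt{2\log(1/\gamma)}\le\sqrt{\delta(\mathcal K)}+\frac{3T}{4\gamma}.$$
By (12), $\|P_{\mathcal K}(e_t)\|$ is at most the first bound plus $\sigma_1$ times the second. Since $\sigma_1\le\min\{\sqrt2,1+2\gamma\}$, we obtain (5).

**Part (ii).** Let $V=\sum_{i\le T}(1+\gamma)^{-2(i-1)}\langle v,\xi_i\rangle^2$. Then
$$\mathbb EV\le\frac2\gamma\cdot\frac{(1+\gamma)^2}{\gamma(2+\gamma)}\le\frac2{\gamma^2},$$
so $V\le2\gamma^{-3}\le\gamma^{-4}$ with probability at least $1-\gamma$. By (12) and the Cauchy–Schwarz inequality, $\langle v,e_t\rangle^2\le(1+\gamma)^{2(t-1)}V$. This proves (6). ∎

## Appendix B: Proof of Lemma 2 (One Projection Step)

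Let $w=P_{\mathcal C}(z)$. Since $x\in\mathcal C$, the first relation in (11) gives $\langle w,x\rangle\ge\langle z,x\rangle\ge\mu-b>0$. Hence $w\ne0$, $\alpha>0$, and
$$\alpha\|w\|\ge\mu-b. \tag{13}$$
The other two relations in (11) give
$$\|w\|=\Big\langle z,\frac w{\|w\|}\Big\rangle\le\mu\alpha+\|P_{\mathcal C}(e)\|.$$
Multiplying by $\alpha$ and using (13) proves the first inequality in (8).

Next, (11) gives $\langle z-w,\mu x-w\rangle\le0$. Since $w-\mu x\in\mathcal T$, this implies
$$\|w-\mu x\|^2\le\langle e,w-\mu x\rangle\le\|P_{\mathcal T}(e)\|\,\|w-\mu x\|.$$
The distance from $w$ to the line spanned by $x$ is $\|w\|\sqrt{1-\alpha^2}$, so this distance is at most $\|P_{\mathcal T}(e)\|$. Multiplying by $\alpha$ and using (13) proves the second inequality. ∎

## Appendix C: Proof of Theorem 1 (Guarantee from a Random Start)

Let $\gamma$ be a sufficiently small absolute multiple of $\eta$, and set
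$$K=\gamma^{-3},\qquad R=\left\lceil\frac{\log(1/\gamma)}{\mathbb P[\mathcal N(0,1)\ge K]}\right\rceil,\qquad D_0=\sqrt\delta+\sqrt{2\log(R/\gamma)},\qquad T=\lceil\log_{1+\gamma}D_0\rceil. \tag{14}$$

**Initialization.** With probability at least $1-\gamma$, some run has $\langle g_0,x\rangle\ge K$. By Lemma 3(i), with probability at least $1-\gamma$, all runs have $\|P_{\mathcal C}(g_0)\|\le D_0$. We condition on starting vectors for which both events hold, and consider the first run with $\langle g_0,x\rangle\ge K$. This conditioning does not affect $Y_1,Y_2,Y_3$.

Write $\alpha_t=\langle u_t,x\rangle$ for this run. By (11), $\langle P_{\mathcal C}(g_0),x\rangle\ge\langle g_0,x\rangle$, and so
$$\alpha_1\ge K/D_0. \tag{15}$$

**Growth.** We have $z_t=\lambda\alpha_tx+e_t$. By Lemma 1, with probability at least $1-5\gamma$, the bound (5) holds for both $\mathcal C$ and $\mathcal T$, and (6) holds for $v=x$. We work on this event.

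For $\mathcal K\in\{\mathcal C,\mathcal T\}$, let $D_{\mathcal K}$ be the larger of $D_0$ and the right-hand side of (5). Put $\psi_{\mathcal C}(a)=1-a^2$ and $\psi_{\mathcal T}(a)=\sqrt{1-a^2}$. We claim that for each of the two cones,
$$\lambda\,\psi_{\mathcal K}(\alpha_t)\le(1+2\gamma)D_{\mathcal K}\quad\text{for some }t\le T+1. \tag{16}$$

Suppose that (16) fails. Then $\lambda>D_{\mathcal K}$. We show by induction that
$$\alpha_t\ge(1+\gamma)^{t-1}K/D_0\quad\text{for all }t\le T+1. \tag{17}$$
The case $t=1$ is (15). If (17) holds at some $t\le T$, then
$$b:=\gamma D_{\mathcal K}\alpha_t\ge\gamma^{-2}(1+\gamma)^{t-1}\ge|\langle x,e_t\rangle|,$$
and $\mu:=\lambda\alpha_t>b$. Lemma 2 and the failure of (16) now give
$$D_{\mathcal K}\,\alpha_{t+1}\ge\lambda\alpha_t\psi_{\mathcal K}(\alpha_{t+1})-\gamma D_{\mathcal K}\alpha_t\ge(1+\gamma)D_{\mathcal K}\,\alpha_t.$$
This completes the induction. At $t=T+1$, it yields $\alpha_{T+1}\ge K>1$, which is impossible. Hence (16) holds.

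Let $d(u)=\sqrt{L(u,x)}$, and let $d_*$ be its minimum over all iterates of all runs. By (16),
$$\lambda d_*^2\le(1+2\gamma)D_{\mathcal C},\qquad\lambda d_*\le(1+2\gamma)D_{\mathcal T}. \tag{18}$$

**Selection.** There are at most $R(T+1)$ iterates, and they are independent of $W_3$. Each of them satisfies
$$u^TY_3u=x^TY_3x-\lambda d(u)^2+\langle W_3,uu^T-xx^T\rangle.$$
Given the iterates, the last term is a centered Gaussian variable with variance $4d(u)^2/\gamma$. With probability at least $1-\gamma$, its absolute value is at most $Hd(u)$ for every iterate, where
$$H=\sqrt{8\gamma^{-1}\log\big(2R(T+1)/\gamma\big)}.$$
Writing $\hat d=d(\hat x)$, the selection rule then gives $\lambda(\hat d^2-d_*^2)\le H(\hat d+d_*)$. Since $\hat d$ and $d_*$ lie in $[0,1]$, this implies
$$\lambda\hat d^2\le\lambda d_*^2+2H,\qquad\lambda\hat d\le\lambda d_*+H. \tag{19}$$

By (14), $T\le C_\gamma\log(2+\delta)$. Hence each of $T/\gamma$, $H$ and $D_0-\sqrt\delta$ is at most $\gamma\sqrt\delta+C_\gamma$. Combining (18) and (19) with $\delta\le\Delta$, we obtain
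$$\lambda\hat d^2\le(1+O(\gamma))\sqrt\delta+C_\gamma,\qquad\lambda\hat d\le(1+O(\gamma))\sqrt\Delta+C_\gamma,$$
with absolute implied constants. Squaring the second bound with $(a+a')^2\le(1+\gamma)a^2+(1+1/\gamma)a'^2$ gives (9). The total failure probability is at most $8\gamma\le\eta$. ∎

## Appendix D: Proof of Theorem 2(a) (Computational Lower Bound)

### A. The Hard Instances

Let $\omega=\min\{1,1/\theta\}-\eta/2$. Fix $r\in(\theta^2\omega^2,1)$ and an integer $a>16/(1-r)^2$. For $s\to\infty$, set
$$N=s^3,\qquad p=N^a,\qquad M=\sqrt{\frac{\omega s}{1-\omega}},\qquad\lambda=\theta\Lambda_{p,M}=(1+o(1))\,\theta M\sqrt{2\log p}. \tag{20}$$
By (7), $\lambda\ge\theta\sqrt{\delta(\mathcal L_{p,M})}$. For $S\subset[p]$ with $|S|=s$, the unit vector
$$x^S=\big(\sqrt{1-\omega},\ \sqrt{\omega/s}\,\mathbf 1_S\big)$$
belongs to $\mathcal L_{p,M}$. Under this signal, the nonzero means in $Y$ are as follows, for $i,j\in S$:
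$$\mathbb EY_{00}=\lambda(1-\omega),\qquad\mathbb EY_{0j}=\kappa:=\lambda\sqrt{\omega(1-\omega)/s},\qquad\mathbb EY_{ij}=\nu:=\lambda\omega/s.$$
We have $\kappa^2=(2+o(1))\theta^2\omega^2\log p$, $\nu=O(\sqrt{\log s/s})$, and $\nu s\to\infty$. For large $s$, it follows that
$$\tau^2:=\kappa^2+\nu^2/2\le2r\log p. \tag{21}$$

The difficulty is that row $0$ and the diagonal carry information about $S$, which a reduction does not have. We handle this by shifting these entries at every vertex of the graph, and showing that the extra shifts cannot be detected.

### B. From a Graph to a Spiked Matrix

**Gaussian entries.** Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density, and let $\nu'=\sqrt2\,\nu$. Given a graph on $[N]$, form a symmetric matrix $B$ with zero diagonal. For each edge, draw the corresponding entry from $\varphi_{\nu'}$. For each non-edge, draw it from the density proportional to $(2\varphi_0-\varphi_{\nu'})_+$. Rejection sampling from $\varphi_0$ produces the latter with acceptance probability at least $1/2$, so $N$ trials per entry suffice with probability $1-o(1)$.

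For a pair that is an edge with probability $1/2$, the total variation distance between the resulting entry and $\varphi_0$ is at most
$$\int(\varphi_{\nu'}-2\varphi_0)_+\le\mathbb P\Big[\mathcal N(0,1)>\frac{\log2}{\nu'}-\frac{\nu'}2\Big]=\exp(-\Omega(s/\log s)).$$
Up to total variation $o(1)$, we may therefore assume that the entries above the diagonal are independent unit-variance Gaussians given the clique. Their mean is $\nu'$ inside the clique and zero elsewhere. Under the null hypothesis, all means are zero.

Let $B'$ be an independent matrix of the same form with all means zero, and let $B^\pm=(B\pm B')/\sqrt2$. Given the clique, $B^+$ and $B^-$ are independent, with unit variances and mean $\nu$ inside the clique.

**Embedding.** Choose a uniformly random injection $\iota:[N]\to[p]$. Build a symmetric matrix $Y$ indexed by $\{0,\dots,p\}$ as follows, with all new entries independent:

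- $Y_{\iota(i)\iota(j)}=B^+_{ij}$ for $i\ne j$;
- $Y_{00}\sim\mathcal N(\lambda(1-\omega),2)$;
- $Y_{0j}\sim\mathcal N(\kappa,1)$ and $Y_{jj}\sim\mathcal N(\nu,2)$ for $j\in\iota([N])$;
- all remaining entries are distributed as in a GOE matrix.

### C. The Extra Shifts Are Undetectable

Suppose that a clique is planted, and condition on its image $S$ under $\iota$. The set $\iota([N])\setminus S$ is then a uniformly random $(N-s)$-subset of $[p]\setminus S$. The matrix $Y$ follows (1) with signal $x^S$, except that for each $j$ in this set the pair $(Y_{0j},Y_{jj}/\sqrt2)$ is shifted by a fixed vector of length $\tau$.

We add these shifts one at a time, conditioning on the locations of the earlier ones. Each step shifts one uniformly chosen pair among $p'\ge p/2$ independent standard Gaussian pairs. It changes the law in total variation by at most
$$\frac12\,\mathbb E\Big|\frac1{p'}\sum_{j=1}^{p'}(\ell_j-1)\Big|,\qquad\ell_j=\exp(\tau\zeta_j-\tau^2/2), \tag{22}$$
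where the $\zeta_j$ are i.i.d. standard normal.

Split each $\ell_j$ according to whether it exceeds $h=p^{(1+r)/2}$. The lower part satisfies $\mathbb E[\ell_j^2\mathbf 1_{\ell_j\le h}]\le h$. For the upper part, a change of measure and (21) give
$$\mathbb E[\ell_j\mathbf 1_{\ell_j>h}]=\mathbb P\Big[\tau\zeta_j+\frac{\tau^2}2>\log h\Big]\le\mathbb P\Big[\tau\zeta_j>\frac{1-r}2\log p\Big]\le p^{-(1-r)^2/16}.$$
Centering the two parts separately, we bound (22) by
$$\tfrac12\sqrt{h/p'}+p^{-(1-r)^2/16}\le2p^{-(1-r)^2/16}.$$
There are fewer than $N$ steps, and $Np^{-(1-r)^2/16}\to0$ by the choice of $a$. Thus, given $S$, the law of $Y$ is within $o(1)$ of model (1) with signal $x^S$.

### D. The Test

Apply a polynomial-time estimator to $Y$, and define $w\in\mathbb R^N$ by $w_i=\hat x_{\iota(i)}$. Declare that a clique is present if
$$w^TB^-w>\sqrt{\nu s}.$$
The whole procedure takes time polynomial in $N$.

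Given $Y$, $\hat x$, $\iota$ and the clique, the statistic is Gaussian with variance at most $2$. Under the null hypothesis its mean is zero, so the test declares a clique with probability $o(1)$.

Now suppose that a clique is planted and that $L(\hat x,x^S)\le\min\{1,1/\theta\}-\eta=\omega-\eta/2$. Then
$$\frac1{\sqrt s}\Big|\sum_{j\in S}\hat x_j\Big|\ge|\langle\hat x,x^S\rangle|-\sqrt{1-\omega}\ge\sqrt{1-\omega+\eta/2}-\sqrt{1-\omega}\ge\frac\eta4.$$
The mean of the statistic is therefore at least $\nu(s\eta^2/16-1)$. Since $\nu s\to\infty$, the test declares a clique with conditional probability $1-o(1)$.

The advantage of the test is thus at least the infimum in part (a), minus $o(1)$. Assumption 1 forces that infimum to tend to zero. ∎

## Appendix E: Proof of Theorem 2(b) (Guarantee for Exhaustive Search)

We keep the parameters in (20). Fix a small $\epsilon>0$, and in this appendix let
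$$k=\lceil M^2\sqrt{\log p}\rceil,\qquad h=\frac{4\log p}{\lambda^2}=\frac{2+o(1)}{\theta^2M^2},\qquad h'=(1+\epsilon)h.$$
Note that $M^2=o(k)$ and $k=o(\lambda^2)$. Let $|u|_0$ count the nonzero entries among $u_1,\dots,u_p$. The estimator $\hat x$ maximizes
$$F(u):=\big(u^TYu/\lambda\big)_+^2-h'|u|_0$$
over unit vectors with $|u|_0\le k$. All $o(1)$ terms below are uniform in $x$.

**Controlling the noise.** Let $J\subset[p]$ index the $k$ largest of $|x_1|,\dots,|x_p|$, and let $J_0=J\cup\{0\}$. The remaining entries of $x$ are at most $M/k$ in magnitude and have $\ell_1$ norm at most $M$. Hence
$$\|x-x_{J_0}\|^2\le M^2/k=o(1). \tag{23}$$

For $S\subseteq[p]\setminus J$ with $|S|\le k$, let $\Phi_S$ be the supremum of $\langle W,B\rangle$ over symmetric matrices $B$ that are supported on $(J_0\cup S)^2$, have rank at most two, and satisfy $\|B\|_F\le1$. This supremum is at most $\sqrt2$ times the norm of the corresponding submatrix of $W$, so $\mathbb E\Phi_S=O(\sqrt k)$. It is also $\sqrt2$-Lipschitz in the matrix $G$ that defines $W$. Lemma 3(i) gives
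$$\mathbb P\big[\Phi_S>\mathbb E\Phi_S+2\sqrt{|S|\log p+k}\big]\le p^{-|S|}\exp(-k).$$
There are at most $p^j/j!$ sets of size $j$. So with probability at least $1-\exp(1-k)$, we have $\Phi_S/\lambda\le\sqrt{h|S|}+o(1)$ for all such $S$, including the empty set. We work on this event.

Consider a feasible $u$ with $j$ nonzero entries outside $J_0$, and let $c=\|u_{J_0}\|^2$. The matrix $uu^T-u_{J_0}u_{J_0}^T$ has rank at most two and squared Frobenius norm $1-c^2$. Treating this matrix and $u_{J_0}u_{J_0}^T$ separately, we obtain
$$|u^TWu|/\lambda\le\sqrt{(1-c^2)hj}+o(1). \tag{24}$$

**Consequences of optimality.** From now on, $c$ and $j$ refer to $u=\hat x$. Let $A$ be the part of the support of $\hat x$ that lies in $J$, and let $\rho=x_0^2+\|x_A\|^2$. By (23), $\langle\hat x,x\rangle^2\le c\rho+o(1)$. Together with (24) and the Cauchy–Schwarz inequality, this gives
$$\hat x^TY\hat x/\lambda\le c\rho+\sqrt{(1-c^2)hj}+o(1)\le\sqrt{\rho^2+hj}+o(1).$$
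The square of the right-hand side is at most $(1+o(1))(\rho^2+hj)+o(1)$. For large $s$, it follows that
$$F(\hat x)\le\rho^2-h'|A|-\epsilon hj/2+o(1). \tag{25}$$

Let $v_1\ge v_2\ge\dots\ge v_l>0$ be the nonzero magnitudes of $x$ on $J\setminus A$. Put $\rho_i=\rho+v_1^2+\dots+v_i^2$, so that $\rho_0=\rho>0$ and $\rho_l=1-o(1)$. Restrict $x$ to $\{0\}\cup A$ and the first $i$ of these coordinates, and normalize the result. This vector is feasible and supported on $J_0$, so (24) gives
$$F(\hat x)\ge\rho_i^2-h'(|A|+i)-o(1),\qquad0\le i\le l. \tag{26}$$

Taking $i=0$ in (26) shows that $(\hat x^TY\hat x/\lambda)_+\ge\rho-o(1)$. Comparing with (25) also shows that $hj=o(1)$. By (24), we conclude that
$$\langle\hat x,x\rangle^2\ge\rho-o(1). \tag{27}$$
For general $i$, (25) and (26) give a positive $\zeta=o(1)$ such that
$$\rho_i^2-\rho^2\le h'i+\zeta,\qquad0\le i\le l. \tag{28}$$

**A lower bound on $\rho$.** Let $i_0$ be the number of $v_i$ that exceed $\sqrt{h'/\zeta}$. Since $\sum_iv_i^2\le1$, we have $h'i_0\le\zeta$. Hence (28) gives $\rho_{i_0}=\rho+o(1)$.

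By (28), every partial sum of the sequence $(\rho_i^2-\rho_{i-1}^2-h')_{i>i_0}$ is at most $h'i_0+\zeta\le2\zeta$. The weights $(v_i)_{i>i_0}$ are positive, nonincreasing and at most $\sqrt{h'/\zeta}$. Summation by parts therefore yields
$$\sum_{i>i_0}v_i(\rho_i^2-\rho_{i-1}^2-h')\le2\sqrt{h'\zeta}. \tag{29}$$
Next, integrate the inequality $2\sqrt{2h't}\le2tv_i+h'/v_i$ over $[\rho_{i-1},\rho_i]$, an interval of length $v_i^2$:
$$2\sqrt{2h'}\int_{\rho_{i-1}}^{\rho_i}\sqrt t\,dt\le v_i(\rho_i^2-\rho_{i-1}^2-h')+2h'v_i.$$
We sum over $i>i_0$, and use (29) and the cone constraint $\sum_iv_i\le Mx_0\le M\sqrt\rho$. This gives
$$\int_{\rho_{i_0}}^{\rho_l}\sqrt t\,dt\le\sqrt{\zeta/2}+M\sqrt{h'\rho/2},$$
and hence
$$\tfrac23(1-\rho^{3/2})\le\frac{\sqrt{1+\epsilon}}{\theta}\sqrt\rho+o(1).$$
The left-hand side decreases in $\rho$ and the right-hand side increases. Thus $\rho$ is at least the solution of (10) with parameter $\theta/\sqrt{1+\epsilon}$, minus $o(1)$. That solution is continuous in the parameter, so it exceeds $\rho_\theta-\eta/2$ for small $\epsilon$. Combining this with (27) completes the proof. ∎

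## Appendix F: Proof of Theorem 3 (Spiked Covariance Model)

Fix $\rho'\in(0,\rho)$ with $\rho'\ge\rho-\eta/2$. By the definition of $\rho$,
$$\chi:=\frac{\beta\sqrt\phi\,(1-\rho')}{\sqrt{1+\beta\rho'}}>1.$$
In this appendix, $O(\gamma)$ hides constants depending on $\beta$, $\phi$ and $\rho'$. We first take $\gamma$ small, and then take $\delta$ large.

**The algorithm.** We use $\lceil\phi\delta\rceil$ samples, and hold out $\lceil\gamma\delta\rceil$ of them. The remaining $m'$ samples form the rows of $X=\sqrt\beta\,fx^T+Z$, where $f\in\mathbb R^{m'}$ and $Z$ are independent and standard Gaussian. Let $\lambda=\sqrt\beta\,\|f\|$. With probability at least $1-\gamma$,
$$\lambda=(1+O(\gamma))\sqrt{\beta m'}=(1+O(\gamma))\sqrt{\beta\phi\delta},$$
and we condition on such an $f$. Draw independent GOE matrices $W'$ and $W''$, and form
$$Y=\begin{pmatrix}W'&X^T\\X&W''\end{pmatrix}=\lambda(\bar x\bar f^T+\bar f\bar x^T)+W.$$
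Here $\bar x=(x,0)$, $\bar f=(0,f/\|f\|)$, and $W\sim\mathrm{GOE}(n+m')$.

We run Steps 1 and 2 of Algorithm 1 with the parameters in (14), rounding $T$ up to an even number. The iterate $u_t$ is obtained by projecting onto $\mathcal C_1=\mathcal C\times\{0\}$ when $t$ is odd, and onto $\mathcal C_2=\{0\}\times\mathbb R^{m'}$ when $t$ is even. These cones have statistical dimensions $\delta$ and $m'$.

**Growth.** For odd $t$, let $\alpha_t=\langle u_t,\bar x\rangle$, so that $z_t=\lambda\alpha_t\bar f+e_t$. For even $t$, let $\alpha_t=\langle u_t,\bar f\rangle$, so that $z_t=\lambda\alpha_t\bar x+e_t$. As in Appendix C, with probability at least $1-8\gamma$ there is a run that satisfies (15), the bound (5) for $\mathcal C_1$ and $\mathcal C_2$, and the bound (6) for $\bar x$ and $\bar f$. The term $3T/\gamma$ in (5) is $o(\sqrt\delta)$.

Suppose that $\alpha_t^2<\rho'$ for all odd $t\le T+1$. We show by induction that (17) holds for all such $t$. If it holds at an odd $t<T$, then (6) gives
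$$\max\{|\langle\bar f,e_t\rangle|,\ |\langle\bar x,e_{t+1}\rangle|\}\le2\gamma D_0\alpha_t=O(\gamma)\lambda\alpha_t. \tag{30}$$
The subspace $\mathcal C_2$ is its own tangent cone. The second inequality in (8) therefore gives $\alpha_{t+1}\ge(1-O(\gamma))\sqrt\beta\,\alpha_t\sqrt{1-\alpha_{t+1}^2}$. Rearranging and using $\alpha_t^2<\rho'$, we obtain
$$\alpha_{t+1}\ge(1-O(\gamma))\frac{\sqrt\beta\,\alpha_t}{\sqrt{1+\beta\rho'}}.$$
In particular, the bound in (30) is also $O(\gamma)\lambda\alpha_{t+1}$. The first inequality in (8), applied to $\mathcal C_1$, now gives
$$\alpha_{t+2}\ge(1-O(\gamma))\sqrt{\beta\phi}\,(1-\rho')\,\alpha_{t+1}\ge(1-O(\gamma))\,\chi\,\alpha_t\ge(1+\gamma)^2\alpha_t.$$
This completes the induction and yields the contradiction $\alpha_{T+1}\ge K>1$. Hence some odd iterate has $\alpha_t^2\ge\rho'$.

**Selection.** We view the odd iterates of all runs as unit vectors in $\mathbb R^n$, and return the one along which the held-out samples have the largest mean square. For a given candidate $u$, this statistic has mean $1+\beta\langle u,x\rangle^2$ and variance at most $2(1+\beta)^2/(\gamma\delta)$. There are at most $C_\gamma\log\delta$ candidates. By Chebyshev's inequality and a union bound, all the statistics are within $\beta\eta/4$ of their means with probability $1-o(1)$. The output then satisfies $\langle\hat x,x\rangle^2\ge\rho'-\eta/2\ge\rho-\eta$. The total failure probability is at most $9\gamma+o(1)\le\eta$. ∎

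## References

[1] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[2] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

[3] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," in *COLT*, 2013.

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, 2014.

[5] Y. Deshpande, A. Montanari, and E. Richard, "Cone-constrained principal component analysis," in *NeurIPS*, 2014.

[6] Y. Yi and M. Neykov, "Non-sparse PCA in high dimensions via cone projected power iteration," arXiv:2005.07587, 2020.

[7] A. Montanari and E. Richard, "Non-negative principal component analysis: Message passing algorithms and sharp asymptotics," *IEEE Trans. Inf. Theory*, 2016.

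[8] T. T. Cai, H. Li, and R. Ma, "Optimal structured principal subspace estimation: Metric entropy and minimax rates," *J. Mach. Learn. Res.*, 2021.

[9] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[10] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, 2020.

[11] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[12] G. Li, W. Fan, and Y. Wei, "Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization," *PNAS*, 2023.

[13] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654, 2026.

[14] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *STOC*, 2018.

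[15] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Stat.*, 2015.

[16] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," in *COLT*, 2018.

[17] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Stat.*, 2004.

[18] Z. Liu, J. Liu, S. Ghosh, J. Han, and J. Scarlett, "Generative principal component analysis," arXiv:2203.09693, 2022.

[19] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Relat. Fields*, 2019.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
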